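\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\mN}{\mathcal N}
\newcommand{\mK}{\mathcal K}
\newcommand{\mG}{\mathcal G}
\newcommand{\mP}{\mathcal P}
\newcommand{\mT}{\mathcal T}
\newcommand{\Kw}{K_{\mathrm w}}
\newcommand{\Kb}{K_{\mathrm b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Relu}{ReLU}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\chol}{chol}

\title[Third Moment Corrections to the NTK]{Third Moment Corrections to the Neural Tangent Kernel}
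\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how the neural tangent kernel (NTK) of a random ReLU network of width $n$ and depth $d=O(n)$ depends on the law of its weights. For symmetric weights with four moments, Hanin and Nica showed that finite size corrections are governed by $d/n$. We prove that without symmetry there is a much larger correction: a third moment $\mu_3$ multiplies the weight part of the kernel by $\exp\big((\frac{4\sqrt2}{3\pi}\mu_3+o(1))\,d/\sqrt n\big)$. We also prove that one deterministic factor per layer accounts for the whole effect. Once it is removed, the output, the NTK and its first SGD update have the same joint limit as for Gaussian weights. The reason is an exact identity between the forward and backward passes, valid for all centered weights. Finally, for symmetric weights, we show that this universality holds if and only if the tails are $o(t^{-3})$.
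\end{abstract}
\maketitle

\section{Introduction}
The training of a neural network $\mN$ starts from random parameters $\theta$. To first order in the learning rate, the effect of a gradient step on the values of $\mN$ is described by the \emph{neural tangent kernel} (NTK)
\[K_{\mN}(x,x')=\langle\nabla_\theta\mN(x),\nabla_\theta\mN(x')\rangle .\]
When the depth $d$ is fixed and the width $n$ tends to infinity, this kernel becomes deterministic \cite{JGH} and depends on centered weights only through their variance \cite{GY}. Hanin and Nica \cite{HN} showed that in ReLU networks the kernel stays random when $d$ is comparable to $n$. The mean of $K_\mN(x,x)$ is linear in $d$, but its normalized second moment and its first SGD update are exponential in the inverse temperature $\beta=d/n$.

Their results hold for any weight distribution $\mu$ with a density and unit variance that is \emph{symmetric} and has a \emph{finite fourth moment}. The choice of $\mu$ affects only the constants, so these two hypotheses look like conveniences of the proof. In this article we ask what the kernel does without them. In both cases the answer is decided by the third moment. Write $\mu_r=\int w^rd\mu$, and let $\Kw$ be the contribution of the weights to $K_\mN(x,x)$. Under mild regularity assumptions we show the following.
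\begin{enumerate}
\item Skewness is felt already at depth $\sqrt n$. If $\mu_4<\infty$, then
\[\E[\Kw]\sim\sigma^2\,d\,\exp\left(\frac{4\sqrt2}{3\pi}\,\mu_3\,\frac d{\sqrt n}+\frac{8(3\pi-8)}{9\pi^2}\,\mu_3^2\,\frac dn\right),\]
where $\sigma^2$ depends only on $x$ and $\mu$. See Theorem \ref{T:mean}.
\item This exponential factor is the only trace of $\mu$. After it is divided out, the output, the kernel and its first update have a joint limit that depends on $\beta$ alone. It is enough that $\mu$ have $3+\eps$ moments. See Theorem \ref{T:law}.
\item For $\beta>0$, the sign of $\mu_3$ decides whether the full kernel, biases included, is random. If $\mu_3>0$ it is random and exponentially large in $\sqrt n$. If $\mu_3<0$ it is \emph{deterministic} and of order $\sqrt n$. See Corollary \ref{C:sign}.
\item For symmetric $\mu$, the conclusion of (2) holds if and only if $\mu(|w|>t)=o(t^{-3})$. See Theorem \ref{T:sharp}.
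\end{enumerate}

\subsection{Prior Work}
Symmetry of the weights is assumed in the derivation of the standard ReLU initialization \cite{He}, and it underlies the finite width computations in \cite{H18,HR,HN,HNprod}. It allows one to treat the ReLU gates as independent fair coins. The closest work to ours, besides \cite{HN}, is \cite{HNprod}. There, a martingale argument gives a log-normal limit for the norm of the Jacobian applied to one vector, for symmetric weights with all moments finite. For ReLU networks of constant width, we recover this limit, without a rate, under the optimal tail condition.

Finer results on the joint effects of depth and width have mostly been obtained for Gaussian weights \cite{SK,RYH,Hhier,LNR,LDNR}. From \cite{LNR} we take the idea of following a Gram matrix through the layers and passing to a diffusion. Universality in $\mu$ at fixed depth is proved in \cite{HGP,GY}, and stable weights at fixed depth are studied in \cite{FFP}. The Edgeworth expansions in \cite{NO} concern Gaussian weights and begin with the fourth cumulant. The discussion of non-Gaussian weights in \cite{Cae} likewise concerns kurtosis corrections of order $1/n$. We know of no earlier appearance of the scale $d/\sqrt n$ in (1), and of no limit theorem for ReLU networks at proportional depth that allows asymmetric weights or an infinite fourth moment. Our proofs use several classical tools: Stein kernels (see \cite{LNP}), Lindeberg replacement, and random trace estimators \cite{Hut}.

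\subsection{Implications and Future Work}
Matching the mean and variance of the weights does not suffice to initialize a deep ReLU network. For a centered exponential law ($\mu_3=2$) and $n=d=100$, the exponent in (1) is about $12.5$. The cure is simple, however. By homogeneity, Theorem \ref{T:law} says that one adjustment of the weight variance, of relative size $n^{-1/2}$, repairs the forward pass, the backward pass and the law of the NTK simultaneously.

Our results are asymptotic and concern one input and equal hidden widths. For variable widths we expect $\sum_jn_j^{-1/2}$ to replace $d/\sqrt n$. We prove sharpness of the tail condition only for symmetric weights. For tails asymptotic to $ct^{-3}$ we expect a limit with jumps, which we have not identified.

\section{Formal Statement of Results}\label{S:formal}
Fix a nonzero input $x=x^{(0)}\in\R^{n_0}$ and let $n_1=\dots=n_{d-1}=n$. Our network is
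\[y^{(\ell)}=\sqrt{2/n_{\ell-1}}\,W^{(\ell)}x^{(\ell-1)}+b^{(\ell)},\qquad x^{(\ell)}=\Relu(y^{(\ell)}),\qquad 1\le \ell<d,\]
with scalar output $\mN=n^{-1/2}W^{(d)}x^{(d-1)}+b^{(d)}$. The biases are trainable and start at zero. The weights are i.i.d.\ with law $\mu$, which throughout has \emph{a density, mean $0$ and variance $1$}. Put $\bar\mu(t)=\mu(|w|>t)$. Except in Theorem \ref{T:sharp} and Proposition \ref{P:stein}, we assume one of the following.
\begin{itemize}
\item[(S)] $\mu$ is symmetric and $t^3\bar\mu(t)\to0$ as $t\to\infty$.
\item[(A)] $\int|w|^{p+1}d\mu<\infty$ for some $p\in(2,3)$, and the characteristic function satisfies $|\widehat\mu(t)|\le C|t|^{-a}$ for some $a,C>0$.
\end{itemize}
The decay of $\widehat\mu$ in (A) holds for every density of bounded variation.

As in \cite{HN}, derivatives are computed with the gates $D_\ell=\operatorname{diag}(\one\{y^{(\ell)}>0\})$ held fixed. Almost surely these are the true derivatives, unless a whole layer is inactive. Writing $\nabla_\ell$ for the gradient in $W^{(\ell)}$, set
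\[K_{\mathrm w,\ell}=|\nabla_\ell\mN|^2,\qquad K_{\mathrm b,\ell}=|\nabla_{b^{(\ell)}}\mN|^2,\qquad
\Theta_{\ell\ell'}=\langle\nabla_\ell\mN\otimes\nabla_{\ell'}\mN,\nabla_\ell\nabla_{\ell'}\mN\rangle .\]
Let $\Kw$ and $\Kb$ be the sums of the first two over $\ell$, and let $\Theta$ be the sum of the third over $\ell\ne\ell'$. Then $K_\mN(x,x)=\Kw+\Kb$. An SGD step on the weights for the loss $\frac12(\mN-\mN_*)^2$ changes $\Kw$, to first order, by the learning rate times $-2(\mN-\mN_*)\Theta$. Finally, define
\[\sigma^2=\frac2{n_0}\,\E\Big[\Relu\Big(\sum_jW^{(1)}_{1j}x_j\Big)^2\Big],\]
which equals $|x|^2/n_0$ when $\mu$ is symmetric.

\begin{theorem}[Mean of the NTK]\label{T:mean}
There are numbers $\rho=\rho_n\to1$, depending only on $\mu$ and $n$, such that as $n,d\to\infty$ with $d=O(n)$,
\[\E[\mN^2]\sim\sigma^2\rho^d,\qquad \E[\Kw]\sim d\,\sigma^2\rho^d,\qquad\E[\Kb]\sim\frac12\sum_{j=0}^{d-1}\rho^j .\]
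Under (S) we have $\rho=1$. Under (A), if $\mu_4<\infty$, then
\begin{equation}\label{E:rho}
\log\rho=\frac{4\sqrt2}{3\pi}\,\frac{\mu_3}{\sqrt n}+\frac{8(3\pi-8)}{9\pi^2}\,\frac{\mu_3^2}n+o\Big(\frac1n\Big).
\end{equation}
\end{theorem}

\begin{theorem}[Universality of the NTK and its first update]\label{T:law}
Let $n,d\to\infty$ with $d/n\to\beta\in[0,\infty)$, and put $\tau=\sigma\rho^{d/2}$. Then
\[\left(\frac{\mN}\tau,\ \frac{\Kw}{d\tau^2},\ \frac{\Theta}{d^2\tau^3},\ \frac1d\sum_{\ell=1}^d\rho^{\ell-d}K_{\mathrm b,\ell}\right)\]
converges in distribution to a vector $(\mN_\beta,\mK_\beta,\Theta_\beta,\mathcal B_\beta)$ whose law depends only on $\beta$. We have $\E[\mK_\beta]=1$, and $\mK_\beta$ is constant if and only if $\beta=0$.
\end{theorem}

For example, if $\mu_4<\infty$ and $d/\sqrt n\to\gamma>0$, then $\Kw/d$ tends in probability to $\sigma^2\exp(\frac{4\sqrt2}{3\pi}\mu_3\gamma)$. At this depth the kernel is still deterministic, but for $\mu_3\neq0$ it is not the infinite width kernel. At proportional depth there are three regimes.

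\begin{corollary}[The sign of the third moment]\label{C:sign}
Assume (A), $\mu_4<\infty$ and $d/n\to\beta\in(0,\infty)$.
\begin{enumerate}
\item If $\mu_3>0$, then $K_\mN(x,x)/(d\sigma^2\rho^d)$ converges in distribution to $\mK_\beta$.
\item If $\mu_3=0$, then $K_\mN(x,x)/d$ converges in distribution to $\sigma^2\mK_\beta+\mathcal B_\beta$.
\item If $\mu_3<0$, then $K_\mN(x,x)/\sqrt n$ converges in $L^1$ to $3\pi/(8\sqrt2\,|\mu_3|)$.
\end{enumerate}
\end{corollary}

Our last result shows that the tail condition in (S) cannot be weakened.

\begin{theorem}[Sharpness of the tail condition]\label{T:sharp}
Let $\mu$ be symmetric.
\begin{enumerate}
\item If $d/n\to\beta\in(0,\infty)$ and $\mN/\sigma$ converges in distribution to $\mN_\beta$ as $n\to\infty$, then $t^3\bar\mu(t)\to0$.
\item If $t^\alpha\bar\mu(t)\to\infty$ for some $\alpha\in(2,3]$ and $\liminf d/n^{\alpha-2}>0$, then $\Kw/d\to0$ in probability, although $\E[\Kw]=d\sigma^2$.
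\end{enumerate}
\end{theorem}

\subsection{Organization for the Rest of the Article}
In \S\ref{S:notation} we encode the network by a Markov chain of orthonormal frames. In \S\ref{S:outline} we state five propositions about this chain, explain the ideas behind them, and deduce Theorems \ref{T:mean} and \ref{T:law} and Corollary \ref{C:sign}. The propositions are proved in \S\ref{S:one}--\S\ref{S:rho}, and Theorem \ref{T:sharp} in \S\ref{S:sharp}.

\section{Notation}\label{S:notation}
We write $|\cdot|$ for the Euclidean and Frobenius norms. We will propagate a fixed number $q$ of vectors through the network. The first is the vector of activations, and the others are its derivatives in various directions.

\begin{definition}[Frames]
A \emph{frame} is a matrix $U\in\R^{n\times q}$ with $U^TU=I$. Its rows are $u_1,\dots,u_n\in\R^q$, and
\[S_r(U)=\sum_j|u_j|^r,\qquad V(U)=1+\sqrt n\,S_3(U).\]
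We write $\nu_U$ for the law of $\zeta=\sum_jW_ju_j$, where the $W_j$ are i.i.d.\ with law $\mu$.
\end{definition}
Note that $|u_j|\le1$, that $S_3\le S_2=q$, and that $\nu_U$ has mean $0$ and covariance $I$. Constants $c,C$ may depend on $\mu$, $q$, $x$ and a bound for $d/n$. The symbol $\eps_n$ denotes a sequence tending to $0$, which may change from line to line. It does not depend on the frame, and neither do our $o(\cdot)$ terms.

\begin{definition}[Steps]
A \emph{step} from $U$ is the following. Draw independent rows $\zeta_1,\dots,\zeta_n$ from $\nu_U$ and set $\xi_i=\sqrt2\,\zeta_i\one\{\zeta_i\cdot e_1>0\}$. Let $\Xi$ be the matrix with rows $\xi_i$, and use Gram--Schmidt to write
\[n^{-1/2}\,\Xi=U'R,\qquad M=R^TR=\frac1n\sum_i\xi_i\xi_i^T .\]
Here $U'$ is a frame and $R$ is upper triangular with nonnegative diagonal. If $\Xi$ has rank less than $q$, we complete $U'$ by a fixed rule using coordinate vectors.

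In an \emph{augmented step}, $U$ may have any number of rows and $q'\le q$ columns, and each $\zeta_i$ is extended to $\R^q$ by independent standard Gaussians. We allow $q'=0$, with $S_3(U)=0$.
\end{definition}

Iterating ordinary steps gives a Markov chain $U_0,U_1,\dots$, together with matrices $R_\ell,M_\ell$ and products $T_m=R_m\cdots R_1$. Its transition operator is $\mP H(U)=\E_U[H(U')]$. The \emph{drift} at $U$ is
\[\Psi(U)=\E_U[M]-I=\E\big[\sgn(\zeta\cdot e_1)\,\zeta\zeta^T\big].\]
Its entries lie in $[-1,1]$, and it vanishes if $\mu$ is symmetric. We write $\Gamma$ for the covariance tensor of $\xi\xi^T$ when $\zeta$ is a standard Gaussian.

To relate this to the network, suppose that $X=UP$, with $P$ upper triangular and $P_{11}>0$, and that the first column of $X$ is $x^{(\ell-1)}/\sqrt{n_{\ell-1}}$. The rows of $W^{(\ell)}U$ then define a step, and
\begin{equation}\label{E:layer}
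\sqrt{2/n}\,D_\ell W^{(\ell)}X=U'RP .
\end{equation}
The first column of this matrix is $x^{(\ell)}/\sqrt n$. After an inactive layer we have $P=0$, and \eqref{E:layer} remains true.

\section{Overview of Proof of Theorems \ref{T:mean} and \ref{T:law}}\label{S:outline}
We begin with estimates for a single layer.

\begin{proposition}[One step]\label{P:one}
Every step, ordinary or augmented, satisfies the following.
\begin{enumerate}
\item[(a)] $\E_U[(1+|M|)V(U')]\le C+CS_3(U)\log n$. For each fixed $\delta>0$, $\P_U(S_3(U')>\delta)\le\eps_nV(U)/n$.
\item[(b)] For each $\eta>0$ and all large $n$, $\E_U|M-I|+\E_U|R-I|^2\le\eta+C_\eta S_3(U)$.
\item[(c)] Write $M=M'+M''$, where $M''$ collects the rows with $|\zeta_i|>\sqrt n$, and let $Y=M'-\E_UM'$. Then
\[\P_U(M''\ne0)+\E_U|M''|+\E_U|Y|^3+|\Cov_U(Y)-\Gamma/n|\le\eps_nV(U)/n .\]
\end{enumerate}
\end{proposition}
Since $|R|^2=\tr M$, applying (a) once or twice gives, for every $U_0$,
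\begin{equation}\label{E:burn}
\E[(1+|R_1|^2)S_3(U_1)]\le\eps_n,\qquad\E[|T_2|^2V(U_2)]\le C,\qquad\E[V(U_\ell)]\le C\quad(\ell\ge2).
\end{equation}
Using (b) and the first of these bounds to estimate $\E|T_{m+1}-T_m|^2$, we also obtain
\begin{equation}\label{E:short}
S_3(U_0)\to0\quad\Longrightarrow\quad T_m\to I\text{ in }L^2\text{ for each fixed }m,
\end{equation}
even if the first step is augmented.

The next result is exact and needs no assumption on $\mu$ beyond centering and a finite variance. Call square integrable random vectors $(z,w)$ a \emph{Stein pair} if
\begin{equation}\label{E:stein}
\E[z_if(z)]=\E[w_i\;w\cdot\nabla f(z)]
\end{equation}
for every $i$ and every $C^1$ function $f$ with bounded gradient. Equivalently, $\E[ww^T\,|\,z]$ is a Stein kernel for $z$. Two independent standard Gaussian vectors form a Stein pair. Taking $f(z)=z_i$ shows that every Stein pair has $\E|z|^2=\E|w|^2$.

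\begin{proposition}[ReLU layers preserve Stein pairs]\label{P:stein}
Let $(z,w)$ be a Stein pair and let $D=\operatorname{diag}(\one\{z>0\})$. Let $W$ be independent of $(z,w)$, with independent, centered, square integrable entries. Then $(WDz,WDw)$ is a Stein pair.
\end{proposition}

The main step of the argument shows that the drift is, on average, a multiple of the identity.

\begin{proposition}[A single growth rate]\label{P:drift}
There are an integer $k\ge3$ and numbers $\rho=1+\lambda\to1$, neither depending on $q$, such that for every $U_0$:
\begin{enumerate}
\item[(a)] $\E[\Psi(U_k)]=\lambda I+o(1/n)$ and $\E|\Psi(U_k)-\lambda I|^2=o(1/n)$;
\item[(b)] $\E[|M_\ell-\rho I|^2\wedge1]\le C/n$ for $\ell>k$;
\item[(c)] $\E[T_{m_0}^T(\Psi(U_{m_0})-\lambda I)T_{m_0}]=o(1/n)$, where $m_0=2k+2$.
\end{enumerate}
Under (S), $\lambda=0$.
\end{proposition}

\begin{proposition}[Long products]\label{P:long}
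Let $m=O(n)$ and $\bar T_m=\rho^{-m/2}T_m$. Then $\E|\bar T_m|^2\le C$ for every $U_0$. If $S_3(U_0)\to0$, then $\E[\bar T_m^T\bar T_m]\to I$. If moreover $m/n\to t$, then $\bar T_m$ converges in distribution to an invertible upper triangular matrix $\mT_t$, whose law depends only on $q$ and $t$. We have $\mT_0=I$. For $q=1$, $\log\mT_t^2$ is Gaussian with mean $-5t/2$ and variance $5t$.
\end{proposition}

\begin{proposition}[Value of the growth rate]\label{P:rho}
If (A) holds and $\mu_4<\infty$, then $\rho$ satisfies \eqref{E:rho}.
\end{proposition}

\subsection{Idea of Proof of Propositions \ref{P:one}--\ref{P:rho}}
Let $u$ be the unit vector of activations in some layer. A normalized preactivation $z=\sum_jW_ju_j$ in the next layer has third moment $\mu_3\sum_ju_j^3$. The $u_j$ are nonnegative, so this sum has no cancellation, and it is about $4/\sqrt{\pi n}$. The ReLU therefore keeps a fraction of the variance of $z$ that differs from $1/2$ at order $\mu_3/\sqrt n$. This is the source of \eqref{E:rho}.

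There are of order $n$ layers, so the drift must be known to precision $o(1/n)$. A discrepancy of order $1/n$ between the growth rate of the activations and that of their derivatives would change the limit law. We rule this out without expanding the drift.
\begin{enumerate}
\item One neuron has little influence on the law of the next layer. Hence the chain forgets its initial frame, to precision $o(1/n)$, in a bounded number of steps.
\item We may therefore compute the mean drift from any convenient start. From a Gaussian start, Proposition \ref{P:stein} shows that all $q$ columns have exactly the same expected squared norm in every layer. This forces the mean drift to be scalar.
\item What remains is a random walk on triangular matrices. Its steps have the same first two moments as for Gaussian weights, up to $o(1/n)$.
\end{enumerate}
Finally, one weight changes the norm of a layer by a constant factor when it is of size $n$. The network has of order $n^3$ weights, which explains the condition $n^3\bar\mu(n)\to0$.

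\subsection{Derivation of Theorems \ref{T:mean} and \ref{T:law} and Corollary \ref{C:sign}}
We recover the kernel from derivatives in random directions, which propagate forward.

\emph{Probing.} Fix integers $b,r$ and choose layers $2\le\ell_1<\dots<\ell_r\le d-1$. Start from the column $X=x/\sqrt{n_0}$. Apply \eqref{E:layer} in each hidden layer, except that in a chosen layer $\ell$ we apply
\[X\mapsto\sqrt{2/n}\,D_\ell\,[\,W^{(\ell)}X,\ G_{\ell,1}X,\ \dots,\ G_{\ell,b}X\,],\]
where the $G_{\ell,a}$ are independent standard Gaussian matrices. The matrices $G_{\ell,a}U$ are again standard Gaussian. So this map sends $UP$ to $U'R(I_{b+1}\otimes P)$, where $(U',R)$ is an augmented step. With the gates fixed, $\mN$ is linear in each weight matrix. Hence the entries of the final row vector $W^{(d)}X$ include $\mN$ and, for chosen layers $\ell\ne\ell'$,
\[\mN_{\ell a}=\langle\nabla_\ell\mN,G_{\ell,a}\rangle,\qquad\mN_{\ell a,\ell'a'}=\langle\nabla_\ell\nabla_{\ell'}\mN,G_{\ell,a}\otimes G_{\ell',a'}\rangle .\]

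After the first layer, $P\to\sigma$ in $L^2$ by the law of large numbers. Split the remaining hidden layers into the chosen layers and the stretches between them. Apply Proposition \ref{P:one}(b) to the former and Proposition \ref{P:long} to the latter, conditionally on the past. This is legitimate because, by \eqref{E:burn}, $S_3$ tends to $0$ in mean at the start of each stage, also when weighted by the normalized $|P|^2$. At the end $W^{(d)}X=\zeta^TP$, where $\zeta$ is asymptotically a standard Gaussian independent of $P$. We conclude:
\begin{enumerate}
\item[(i)] Each entry of $\tau^{-1}W^{(d)}X$ has second moment $1+o(1)$.
\item[(ii)] If $d/n$ and the $\ell_i/n$ converge, then $\tau^{-1}W^{(d)}X$ and the numbers $|x^{(\ell_i-1)}|^2/(n\sigma^2\rho^{\ell_i})$ converge jointly in distribution. The limit does not depend on $\mu$ or $x$, and the limits of the latter numbers are positive.
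\end{enumerate}
If layers $1$ and $d$ may also be chosen, the second moments in (i) are still bounded.

\emph{Means.} Given the network, $\mN_{\ell a}$ is a centered Gaussian with variance $K_{\mathrm w,\ell}$. So (i) gives $\E[\mN^2]\sim\tau^2$ and $\E[K_{\mathrm w,\ell}]\sim\tau^2$, uniformly in $1<\ell<d$. For these layers,
\begin{equation}\label{E:bias}
K_{\mathrm w,\ell}=\tfrac2n|x^{(\ell-1)}|^2K_{\mathrm b,\ell},
\end{equation}
and $x^{(\ell-1)}\neq0$ with probability $1-o(1)$, while $K_{\mathrm b,\ell}=0$ otherwise. The same argument, conditionally on the first $\ell-1$ layers, gives $\E[K_{\mathrm b,\ell}]\sim\frac12\rho^{d-\ell}$. For $\ell=1,d$ these estimates hold as upper bounds up to a constant, and those layers are negligible since $\rho\to1$ and $d\to\infty$. Summing over $\ell$ and using Proposition \ref{P:rho} proves Theorem \ref{T:mean}.

\emph{Finitely many layers.} Put
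\[k_\ell=K_{\mathrm w,\ell}/\tau^2,\qquad\kappa_\ell=\rho^{\ell-d}K_{\mathrm b,\ell},\qquad\theta_{\ell\ell'}=\Theta_{\ell\ell'}/\tau^3,\qquad h_{\ell\ell'}=|\nabla_\ell\nabla_{\ell'}\mN|/\tau .\]
Then $|\theta_{\ell\ell'}|\le\sqrt{k_\ell k_{\ell'}}\,h_{\ell\ell'}$, and $\E[h_{\ell\ell'}^2]\le C$ by the second moment bounds. Given the network, the averages
\[\frac1{b\tau^2}\sum_a\mN_{\ell a}^2,\qquad\frac1{b^2\tau^3}\sum_{a,a'}\mN_{\ell a}\,\mN_{\ell'a'}\,\mN_{\ell a,\ell'a'}\]
have means $k_\ell$ and $\theta_{\ell\ell'}$, and variances at most $Ck_\ell^2/b$ and $Ck_\ell k_{\ell'}h_{\ell\ell'}^2/b$. As $b\to\infty$ they therefore approximate $k_\ell$ and $\theta_{\ell\ell'}$ in probability, uniformly in $n$. The L\'evy--Prokhorov metric is complete, so (ii) and \eqref{E:bias} show that $\mN/\tau$ and the $k_{\ell_i},\kappa_{\ell_i},\theta_{\ell_i\ell_j}$ have a joint limit that does not depend on $\mu$ or $x$.

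\emph{Gaussian weights.} Suppose for a moment that $\mu$ is Gaussian. Flipping the sign of a row shows that each gate is a fair coin, independent of the square of any linear function of that row. So for every angle $\phi$, the variable $\mN\cos\phi+\mN_{\ell1}\sin\phi$ has the law of $\sigma g\prod_{i<d}\sqrt{M_i}$. Here $g$ is standard Gaussian, and the $M_i$ are independent averages of $n$ copies of $2\Relu(g)^2$. We have $\E M_i=1$, $\E M_i^2=1+5/n$ and $\E M_i^j=1+O(1/n)$ for each $j$. By Jensen's inequality, all moments of $\mN$ and $k_\ell$, and likewise of $\kappa_\ell$, are bounded. Comparing coefficients in the fourth moment also gives
\begin{equation}\label{E:cov}
\E[\mN^2K_{\mathrm w,\ell}]=\tfrac13\E[\mN^4]=\sigma^4(1+5/n)^{d-1}.
\end{equation}
In particular the limits of $k_\ell$ and $\kappa_\ell$ have means $1$ and $1/2$. For general $\mu$ the means converge to the same values. Arguing along subsequences, the nonnegative variables $k_\ell,\kappa_\ell$ with $1<\ell<d$ are therefore uniformly integrable.

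\emph{All layers.} Choose $r$ layers independently and uniformly from $\{2,\dots,d-1\}$. We claim that the sample averages of $k_\ell$, $\kappa_\ell$ and $\theta_{\ell\ell'}$ approximate the full averages in probability, as $n\to\infty$ and then $r\to\infty$. For $k_\ell$ and $\kappa_\ell$ this follows from uniform integrability, by truncation and Chebyshev's inequality. For $\theta$, call $\ell$ bad if $k_\ell>A$ or $\ell\in\{1,d\}$. By Cauchy--Schwarz, pairs containing a bad layer contribute at most
\[C\big(\operatorname{avg}k_\ell\big)^{1/2}\big(\operatorname{avg}k_\ell\one\{\ell\text{ bad}\}\big)^{1/2}\big(\operatorname{avg}h^2_{\ell\ell'}\big)^{1/2}\]
to either average. This is small in probability for large $A$. For the remaining pairs, the mean squared sampling error is at most $CA^2/r+o(1)$. This proves the claim, and with it the convergence in Theorem \ref{T:law}.

The Gaussian case gives $\E[\mN_\beta^2]=\E[\mK_\beta]=1$ and, by \eqref{E:cov}, $\E[\mN_\beta^2\mK_\beta]=e^{5\beta}$. So $\mK_\beta$ is not constant if $\beta>0$. If $\beta=0$, the $\mN_{\ell a}/\tau$ tend to independent standard Gaussians because $\mT_0=I$, and so $\mK_0=1$. This proves Theorem \ref{T:law}.

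\emph{The corollary.} If $\mu_3>0$, then $\E[\Kb]=O(\sqrt n\rho^d)=o(d\rho^d)$. If $\mu_3=0$, then $\rho^j\to1$ uniformly in $j\le d$. In both cases Theorem \ref{T:law} gives the claim. Let $\mu_3<0$. Then $\Kw$ and the biases with $d-\ell>n^{3/4}$ contribute $o(1)$ in mean. For $1\le d-\ell\le n^{3/4}$, the stretch after layer $\ell$ has limit $\mT_0=I$, so $\kappa_\ell\to1/2$ in probability and hence in $L^1$, uniformly in $\ell$. Therefore $(1-\rho)K_\mN(x,x)\to1/2$ in $L^1$, and \eqref{E:rho} gives the constant. \hfill$\square$

\section{Proof of Proposition \ref{P:one}}\label{S:one}
Both (S) and (A) imply $t^3\bar\mu(t)\to0$, which is all we use here. Put $s_i=|\zeta_i|/\sqrt n$, write $s$ for a typical $s_i$, and let $M_{(i)}=M-\xi_i\xi_i^T/n$.

\begin{lemma}\label{L:rows}
There is a bounded function $\omega$, decreasing to $0$, such that
\begin{equation}\label{E:tail}
\P(|\zeta|>t)\le S_3(U)\,\omega(t)\,t^{-3}+Ct^{-8}.
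\end{equation}
In particular the variables $|\zeta|^2$ are uniformly integrable, and
\begin{equation}\label{E:mom}
n\E[s^3\wedge s^2]\le C\,\frac{1+S_3\log n}{\sqrt n},\qquad n\E[s^4\wedge s^2]\le\frac{C+\eps_nV}n,\qquad n\E[s^6\wedge s^2]\le\frac{\eps_nV}n .
\end{equation}
Moreover, for some $c>0$, the event $B_i$ that $M_{(i)}$ has an eigenvalue below $c$ has probability at most $Ce^{-cn}$. This remains true if different rows are drawn from different frames.
\end{lemma}
We prove the lemma in \S\ref{S:rows}. If at least one $B_i$ fails, then $|u_j'|\le C(s_j\wedge1)$ for all $j$. Also $|M|\le2\sum_is_i^2$, $n\E[s^2]=q$, and $s_i$ is independent of $B_i$. Hence
\[\E_U[(1+|M|)S_3(U')]\le Cn\,\E[(1+s^2)(s^3\wedge1)]+Ce^{-cn},\]
and the first claim in (a) follows from \eqref{E:mom}. The sum $\sum_j(s_j^3\wedge1)$ has mean $o(1)$ and variance at most $n\E[s^6\wedge1]$. Chebyshev's inequality gives the second claim.

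By uniform integrability, $\E_U|M-\E_UM|\to0$ uniformly in $U$. If $S_3(U)\to0$, then $\zeta$ tends to a standard Gaussian by Lindeberg's theorem, so $\E_UM\to I$. Since $\E_U|M|\le2q$ and $|R-I|^2\le C|M-I|$, this proves (b).

The first two terms in (c) are at most $2n\E[s^2;s>1]$. Rosenthal's inequality gives
\[\E_U|Y|^3\le C\big(n\E[s^4;s\le1]\big)^{3/2}+Cn\E[s^6;s\le1].\]
All of these are at most $\eps_nV/n$, by \eqref{E:mom} and the bound $V/n\le Cn^{-1/2}$. Finally, $n\Cov_U(Y)$ is the covariance of $\xi\xi^T\one\{s\le1\}$. If $V>n^{1/4}$, both it and $\Gamma$ are at most $\eps_nV$ by \eqref{E:mom}. If $V\le n^{1/4}$, then $\zeta$ is asymptotically Gaussian, and \eqref{E:tail} gives $\E[|\zeta|^4;A<|\zeta|\le\sqrt n]\le CA^{-4}+\eps_nV$. Letting $n\to\infty$ and then $A\to\infty$ completes the proof. \hfill$\square$

\subsection{Proof of Lemma \ref{L:rows}}\label{S:rows}
For independent centered variables $X_j$ with total variance $1$, the Fuk--Nagaev inequality \cite{FN} gives
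\[\P\Big(\Big|\sum_jX_j\Big|>t\Big)\le\sum_j\P(|X_j|\ge t/4)+2e^4(1+t^2/4)^{-4}.\]
Applying this to each coordinate of $\zeta$, and using $|u_j|\le1$, proves \eqref{E:tail}. To get \eqref{E:mom} we integrate this tail bound. For $r=3,4,6$, the term $1\wedge Ct^{-8}$ contributes at most $Cn^{1-r/2}$ to $n\E[s^r\wedge s^2]$. The other term is needed only for $t\ge1$, and contributes at most
\[\frac{S_3}{\sqrt n}\left(\int_{n^{-1/2}}^1ry^{r-4}\omega(y\sqrt n)\,dy+\int_1^\infty2y^{-2}\omega(y\sqrt n)\,dy\right).\]
The bracket is $O(\log n)$ for $r=3$ and tends to $0$ for $r=4,6$.

Next, $\P(|v\cdot\zeta|\le\epsilon)\to0$ as $\epsilon\to0$, uniformly over frames and unit vectors $v$. Indeed, $v\cdot\zeta$ is a linear combination of independent variables with a unit vector of coefficients. If one coefficient exceeds $\delta$ in size, condition on the other variables and use the density. If none does, use the central limit theorem, whose error tends to $0$ with $\delta$. Also, uniform integrability gives $\E[\Relu(\zeta\cdot e_1)]=\frac12\E|\zeta\cdot e_1|\ge c$, so $\P(\zeta\cdot e_1>0)\ge c^2$. Hence, for suitable constants $\epsilon$ and $A$, the event
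\[\{\zeta\cdot e_1>0,\ |v\cdot\zeta|>\epsilon,\ |\zeta|\le A\}\]
has probability bounded below. So the eigenvalues of $\E[\xi\xi^T;|\zeta|\le A]$ are bounded below. Hoeffding's inequality, applied to the entries of the matrices $\xi_j\xi_j^T\one\{|\zeta_j|\le A\}$, now bounds $\P(B_i)$. \hfill$\square$

\section{Proof of Proposition \ref{P:stein}}
Fix $f$ and indices $i,j$, and set $h(v)=\E[W_{ij}f(Wv)]$. This function is $C^1$ with bounded gradient, and
\[v'\cdot\nabla h(v)=\E[W_{ij}\;Wv'\cdot\nabla f(Wv)].\]
Choose smooth functions $\varphi_\epsilon$ that vanish on $(-\infty,0]$ and satisfy $0\le\varphi_\epsilon'\le1$ and $\varphi_\epsilon'\to1$ on $(0,\infty)$. Apply \eqref{E:stein} to $h\circ\varphi_\epsilon$, with $\varphi_\epsilon$ acting on each coordinate. By dominated convergence,
\begin{equation}\label{E:stein2}
\E[z_j\,h(Dz)]=\E[w_j\;Dw\cdot\nabla h(Dz)].
\end{equation}
When $z_j\le0$, the $j$th coordinates of $Dz$ and $Dw$ vanish. Then neither $WDz$ nor $WDw$ involves $W_{ij}$. Since $W_{ij}$ is centered, both $h(Dz)$ and $Dw\cdot\nabla h(Dz)$ are zero. We may therefore replace the factors $z_j,w_j$ in \eqref{E:stein2} by $(Dz)_j,(Dw)_j$. Summing over $j$ gives
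\[\E[(WDz)_i\,f(WDz)]=\E[(WDw)_i\;WDw\cdot\nabla f(WDz)],\]
as required. \hfill$\square$

\section{Proof of Proposition \ref{P:drift}}
We first prove the proposition with a deterministic matrix $\bar\Psi$ in place of $\lambda I$, and then show that $\bar\Psi$ is scalar up to $o(1/n)$. The first goal is
\begin{equation}\label{E:forget}
\E[\Psi(U_k)]=\bar\Psi+o(1/n),\qquad\E|\Psi(U_k)-\bar\Psi|^2=o(1/n)\qquad\text{for every }U_0.
\end{equation}
Under (S) this holds with $\bar\Psi=0$ and $k=3$. Under (A) we need two lemmas. Give a piecewise smooth path of frames the length
\[\int\sum_j|\dot u_j(t)|\,|u_j(t)|^2\,dt,\]
and let $\dist$ be the infimum of the lengths of paths joining two frames. For a function $H$ of frames, let $\|H\|$ be the larger of its oscillation and its Lipschitz constant for $\dist$. For a signed measure on $\R^q$, put $\|\nu\|_p=\int(1+|y|^p)\,d|\nu|$, with $p$ as in (A).

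\begin{lemma}[Regularity of the row law]\label{L:smooth}
Assume (A). There is $\delta>0$ such that, for $U,\tilde U$ in $\mG=\{S_3\le\delta\}$,
\[\|\nu_U-\nu_{\tilde U}\|_p\le C\big(1\wedge\dist(U,\tilde U)\big).\]
\end{lemma}

\begin{lemma}[Influence of one neuron]\label{L:infl}
Assume (A). For all $H$ and all frames $U,\tilde U$,
\[|\mP H(U)-\mP H(\tilde U)|\le Cn^{1-p/2}\|H\|\,\|\nu_U-\nu_{\tilde U}\|_p,\qquad\Var_U H(U')\le\|H\|^2\eps_nV(U)/n .\]
\end{lemma}
These are proved in \S\ref{S:smooth} and \S\ref{S:infl}.

\emph{Loss of memory.} A Lipschitz function on $\mG$ extends to all frames with the same Lipschitz constant, infimum and supremum: take $\inf_{\tilde U\in\mG}\{H(\tilde U)+\mathrm{Lip}(H)\dist(\cdot,\tilde U)\}$ and truncate. Let $\psi$ be an entry of $\Psi$. Let $H_0$ be such an extension of $\psi|_\mG$, and let $H_{i+1}$ be such an extension of $(\mP H_i)|_\mG$. All the $H_i$ take values in $[-1,1]$, and the two lemmas give
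\[\|H_i\|\le C^{i+1}n^{-i(p/2-1)}.\]
Fix $J$ with $J(p/2-1)>1$ and let $k=J+3$. Then $H_J$ is within $o(1/n)$ of a constant, which we take as the corresponding entry of $\bar\Psi$. Now write
\begin{align*}
\psi(U_k)-H_J(U_3)={}&\sum_{i<J}\big[H_i(U_{k-i})-\mP H_i(U_{k-i-1})\big]\\
&+(\psi-H_0)(U_k)+\sum_{i<J}(\mP H_i-H_{i+1})(U_{k-i-1}).
\end{align*}
The terms on the first line have mean $0$. They have variance $o(1/n)$ by Lemma \ref{L:infl} and \eqref{E:burn}. The terms on the second line are bounded and vanish unless one of $U_3,\dots,U_k$ lies outside $\mG$. This has probability $o(1/n)$ by Proposition \ref{P:one}(a) and \eqref{E:burn}. We have proved \eqref{E:forget}.

\emph{Inserting the products.} Proposition \ref{P:one}(b) and \eqref{E:burn} show that $\bar\Psi\to0$. Let $\bar R$ be the upper triangular Cholesky factor of $I+\bar\Psi$. For a step from $U$,
\[M-I-\bar\Psi=Y+M''-\E_UM''+\Psi(U)-\bar\Psi .\]
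By the Markov property, \eqref{E:forget} holds at all times after $k$ as well. So Proposition \ref{P:one}(c) gives
\begin{equation}\label{E:step}
\E[|M_\ell-I-\bar\Psi|^2\wedge1]\le C/n,\qquad\ell>k .
\end{equation}
Let $\widehat R_\ell=R_\ell\one\{|M_\ell|\le2q+2\}$. These matrices are bounded, and \eqref{E:step} gives $\E|\widehat R_\ell-\bar R|^2\le C/n$ for $\ell>k$. On the event $|M|>2q+2$, one of $|Y|,|M''|$ exceeds $1$, so $1+|M|\le C(|Y|^3+|M''|)$. Thus
\begin{equation}\label{E:big}
\E_U[1+|M|;\,|M|>2q+2]\le\eps_nV(U)/n .
\end{equation}
We now estimate $\E[T_{2k}^T(\Psi(U_{2k})-\bar\Psi)T_{2k}]$ in three moves. First replace every $R_\ell$ by $\widehat R_\ell$. By \eqref{E:big} and repeated use of $\E_U[(1+|M|)V(U')]\le CV(U)$, this costs $\eps_nV(U_0)/n$. Next replace $\widehat R_{k+1},\dots,\widehat R_{2k}$ by $\bar R$. By Cauchy--Schwarz and \eqref{E:forget}, this costs $O(n^{-1/2})\,o(n^{-1/2})$. The factors that remain are bounded and determined by the first $k$ steps. Conditioning on those steps and using \eqref{E:forget} leaves $o(1/n)$.

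The whole expectation is therefore at most $\eps_nV(U_0)/n$. Adding two initial steps and using $\E[|T_2|^2V(U_2)]\le C$, we get
\begin{equation}\label{E:weighted}
\E[T_{m_0}^T(\Psi(U_{m_0})-\bar\Psi)T_{m_0}]=o(1/n)\qquad\text{for every }U_0 .
\end{equation}

\emph{The mean drift is scalar.} Generate $(U_0,R_0)$ by a step whose rows are standard Gaussians in $\R^q$. Put $P_j=T_jR_0$ and $X_j=U_jP_j$. We claim that
\[\E[P_j^TP_j]=\E[X_j^TX_j]=a_jI\]
for a number $a_j$. Indeed, by Proposition \ref{P:stein} and induction, the first column of $WX_j$ forms a Stein pair with each of the other columns, where $W$ is the next weight matrix. So the diagonal entries agree. The other entries vanish, because we may change the sign of any initial column but the first. Since $a_j$ can be computed from the first column, it does not depend on $q$.

Let $m=m_0$ and define $\rho=1+\lambda=a_{m+1}/a_m$. Under (S) this equals $1$. Since $\E[P_{m+1}^TP_{m+1}]=\E[P_m^T(I+\Psi(U_m))P_m]$, we have exactly
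\[\E[P_m^T(\Psi(U_m)-\lambda I)P_m]=0 .\]
Apply \eqref{E:weighted} conditionally on $(U_0,R_0)$ and subtract. This gives $\E[P_m^T(\bar\Psi-\lambda I)P_m]=o(1/n)$. By \eqref{E:short}, the linear map $B\mapsto\E[P_m^TBP_m]$ tends to the identity. Hence $\bar\Psi=\lambda I+o(1/n)$, and (a), (b), (c) follow from \eqref{E:forget}, \eqref{E:step}, \eqref{E:weighted}. \hfill$\square$

\subsection{Proof of Lemma \ref{L:smooth}}\label{S:smooth}
The function $|\widehat\mu|$ is at most $1-t^2/4$ near $0$, is less than $1$ away from $0$, and decays polynomially. So $|\widehat\mu(t)|\le(1+t^2)^{-c}$ for all $t$. Suppose that $\max_i|u_i|\le\eta$, and let $\zeta^{(j)}=\zeta-W_ju_j$. By concavity of $\log(1+y)$,
\begin{equation}\label{E:fourier}
|\E e^{\mathrm i\vartheta\cdot\zeta^{(j)}}|\le\prod_{i\ne j}\big(1+(\vartheta\cdot u_i)^2\big)^{-c}\le(1+\eta^2|\vartheta|^2)^{-c(1-\eta^2)/\eta^2}.
\end{equation}
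Given $L$, we can thus fix $\eta$ so that $\zeta^{(j)}$ has a density $f_j$ with $L$ derivatives bounded by a constant. The Marcinkiewicz--Zygmund inequality also bounds the moments of order $p+1$ of $\zeta$ and $\zeta^{(j)}$. We claim that, for $L$ large,
\begin{equation}\label{E:dens}
\int(1+|y|^p)\,|\nabla^rf_j(y)|\,dy\le C,\qquad r\le3 .
\end{equation}
On a cube $Q$ of side $\epsilon\le1$, Taylor's theorem and the equivalence of norms on polynomials give $\int_Q|\nabla^rf_j|\le C\epsilon^{-r}\int_Qf_j+C\epsilon^{L-r}|Q|$. Cover the shell $A\le|y|\le2A$ by disjoint cubes of side $A^{-1/6}$. It then contributes at most $CA^p(A^{1/2}A^{-p-1}+A^{q-(L-3)/6})$ to \eqref{E:dens}. This is summable over dyadic $A$, which proves the claim.

Now take $h\in C_c^\infty$ with $|h(y)|\le1+|y|^p$, and set $h_j(v)=\E[h(\zeta^{(j)}+v)]$. By \eqref{E:dens}, $|\nabla^rh_j(v)|\le C(1+|v|^p)$ for $r\le3$. Treating $|v|\le1$ and $|v|>1$ separately, we find
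\begin{align*}
|\nabla h_j(v)-\nabla h_j(0)-\nabla^2h_j(0)v|&\le C(|v|^2+|v|^p),\\
|\nabla^2h_j(v)-\nabla^2h_j(0)|&\le C(|v|+|v|^p).
\end{align*}
Apply these with $v=W_ju_j$. Use $\E W_j=0$, $\E W_j^2=1$, $\E|W_j|^{p+1}<\infty$ and $\E[\nabla^2h_j(W_ju_j)]=\E[\nabla^2h(\zeta)]$. Along a path of frames with $\max_i|u_i|\le\eta$, we obtain
\[\frac d{dt}\E[h(\zeta)]=\sum_j\E[W_j\,\dot u_j\cdot\nabla h_j(W_ju_j)]=\sum_j\dot u_j^T\,\E[\nabla^2h(\zeta)]\,u_j+O\Big(\sum_j|\dot u_j||u_j|^2\Big).\]
The first sum on the right vanishes, because $\sum_ju_ju_j^T=I$ is constant. Taking the supremum over $h$ shows that $\|\nu_U-\nu_{\tilde U}\|_p$ is at most $C$ times the length of any such path from $U$ to $\tilde U$.

Let $\delta=\eta^3/2$. The function $S_3$ is $3$-Lipschitz for $\dist$. So a path of length at most $\delta/3$ starting in $\mG$ has $\max_i|u_i|\le\eta$ throughout. This proves the lemma when $\dist(U,\tilde U)<\delta/3$. Otherwise use $\|\nu_U\|_p\le C$. \hfill$\square$

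\subsection{Proof of Lemma \ref{L:infl}}\label{S:infl}
Assume $\|H\|=1$. Let $U^{(i)}$ be the frame obtained in place of $U'$ when $\xi_i$ is set to zero, and put $\Sigma_i=\sum_{j\ne i}s_j^3$. Under (A), $\E[\Sigma_i]\le Cn^{-1/2}$. We claim that
\begin{equation}\label{E:infl}
|H(U')-H(U^{(i)})|\le C(s_i^3\wedge1)+C(s_i^2\wedge1)(\Sigma_i\wedge1)+\one_{B_i}.
\end{equation}
This is clear on $B_i$ or if $s_i>1$. Otherwise, replace $\xi_i$ by $t\xi_i$ for $0\le t\le1$. This gives a smooth path of frames $U(t)=n^{-1/2}\Xi(t)R(t)^{-1}$ from $U^{(i)}$ to $U'$. Its rows satisfy $|u_i|\le Cts_i$ and $|u_j|\le Cs_j$. The matrix $A=\dot RR^{-1}$ is upper triangular, and
\[A+A^T=R^{-T}\dot MR^{-1}=2u_iu_i^T/t .\]
So $|A|\le2|u_i|^2/t$. Since $\dot u_j=\one\{j=i\}u_i/t-A^Tu_j$, the path has length at most
\[\int_0^1\frac{|u_i|^3+2|u_i|^2S_3(U(t))}t\,dt\le Cs_i^3+Cs_i^2(\Sigma_i\wedge1).\]
This proves \eqref{E:infl}.

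Averaging \eqref{E:infl} over the rows other than $\zeta_i$ gives at most $Cn^{-p/2}(1+|\zeta_i|^p)$, whichever frames those rows are drawn from. Now change the law of the rows from $\nu_U$ to $\nu_{\tilde U}$ one at a time. Since $U^{(i)}$ does not depend on $\zeta_i$, each change moves $\E[H(U')]$ by at most $Cn^{-p/2}\|\nu_U-\nu_{\tilde U}\|_p$. This proves the first bound. For the second, the Efron--Stein inequality \cite[Theorem 3.1]{BLM} gives
\[\Var_UH(U')\le\sum_i\E|H(U')-H(U^{(i)})|^2\le Cn\big(\E[s^6\wedge1]+n^{-1/2}\E[s^4\wedge1]+e^{-cn}\big).\]
By \eqref{E:mom} this is at most $\eps_nV/n$. \hfill$\square$

\section{Proof of Proposition \ref{P:long}}
We start with the means. Let $Q_j=\E[\bar T_j^T\bar T_j]$. Then
\[Q_{j+1}-Q_j=\rho^{-1}\,\E[\bar T_j^T(\Psi(U_j)-\lambda I)\bar T_j].\]
For $j\ge m_0$, condition on the first $j-m_0$ steps and apply Proposition \ref{P:drift}(c). This gives $|Q_{j+1}-Q_j|\le o(1/n)\tr Q_{j-m_0}$. The matrices $Q_0,\dots,Q_{m_0}$ are bounded. So Gr\"onwall's inequality shows that $Q_m=Q_{m_0}+o(1)$ for $m_0\le m=O(n)$. Together with \eqref{E:short}, this proves the first two claims.

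To define the limit, let $Z$ be a centered Gaussian symmetric matrix with covariance $\Gamma$. Expand the upper triangular Cholesky factor as $\chol(I+sZ)=I+sZ_1+s^2Z_2+O(s^3)$. Let $B_t$ be a Brownian motion in the upper triangular matrices, with the covariance of $Z_1$ and drift $\E[Z_2]$. Define $\mT_t$ by the linear It\^o equation
\[d\mT_t=dB_t\,\mT_t,\qquad\mT_0=I .\]
Its generator is
\[\mathcal AF(T)=\frac12\,\E\Big[\frac{d^2}{ds^2}\Big|_{s=0}F\big(\chol(I+sZ)\,T\big)\Big].\]
The inverse $\mT_t^{-1}$ also solves a linear equation, so both have all moments bounded on compact time intervals. For $q=1$ we have $\Gamma=5$, and $y=\mT_t^2$ has generator $\frac52y^2\partial_y^2$. This gives the stated log-normal law.

Fix $f\in C_c^\infty$ and put $F(t,T)=\E[f(\mT_tT)]$. Then $\partial_tF=\mathcal AF$, and $\partial_t^2F=\E[\mathcal A^2f(\mT_tT)]$ is bounded. We also claim that each derivative of $A\mapsto F(t,(I+A)T)$ is bounded on $|A|\le1/2$, uniformly in $T$ and in bounded $t$. Indeed, differentiating in a direction $A'$ produces a factor
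\[\mT_tA'T=\big(\mT_tA'(I+A)^{-1}\mT_t^{-1}\big)\,\mT_t(I+A)T .\]
The bracket has bounded moments, and the last factor is bounded on the support of $f$.

As $F$ is bounded, $F(t,\rho^{-1/2}RT)$ therefore differs from its second order Taylor polynomial in $M-\rho I$ by at most $C|M-\rho I|^3$. Replace $M$ by $M'$ and use $M'-\rho I=Y+(\Psi(U)-\lambda I)-\E_UM''$. Proposition \ref{P:one}(c) gives
\begin{align}\label{E:gen}
\E_U[F(t,\rho^{-1/2}RT)]={}&F(t+1/n,T)+\langle L_t(T),\Psi(U)-\lambda I\rangle\\
\notag&+O\big(\eps_nV(U)/n+|\Psi(U)-\lambda I|^2\big).
\end{align}
Here $L_t(T)$ is the first order Taylor coefficient. It is bounded, and $|L_t(AT)-L_t(T)|\le C(|A-I|\wedge1)$ for upper triangular $A$.

Apply \eqref{E:gen} with $U=U_\ell$, $T=\bar T_\ell$ and $t=(m-\ell-1)/n$, for $2k\le\ell<m$. The error term has mean $o(1/n)$, by \eqref{E:burn} and Proposition \ref{P:drift}(a). By Proposition \ref{P:drift}(b),
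\[\E|L_t(\bar T_\ell)-L_t(\bar T_{\ell-k})|^2\le C/n .\]
So, by Cauchy--Schwarz, replacing $L_t(\bar T_\ell)$ by $L_t(\bar T_{\ell-k})$ changes the mean of the linear term by $o(1/n)$. After this replacement, we condition on the first $\ell-k$ steps, and Proposition \ref{P:drift}(a) shows that the mean is $o(1/n)$. Summing over $\ell$ yields
\[\E[f(\bar T_m)]=\E\big[F\big((m-2k)/n,\bar T_{2k}\big)\big]+o(1).\]
If $S_3(U_0)\to0$ and $m/n\to t$, the right side tends to $\E[f(\mT_t)]$ by \eqref{E:short}. The case $m\le2k$ follows directly from \eqref{E:short}. \hfill$\square$

\section{Proof of Proposition \ref{P:rho}}\label{S:rho}
Since $\rho$ does not depend on $q$, take $q=1$. After one step, the frame is a unit vector $u$ with nonnegative entries. Put $z=\sum_jW_ju_j$ and $a=\E[z^3]=\mu_3S_3(u)$, and note that $S_3^2\le S_4$. We first show that, as $S_4\to0$,
\begin{equation}\label{E:edge}
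\Psi(u)=\E[z|z|]=\frac a3\sqrt{\frac2\pi}+o(S_4),\qquad\E|z|^3=2\sqrt{\frac2\pi}+O(S_4).
\end{equation}
Let $\Phi$ be the characteristic function of $z$. The integrals $\int_0^\infty(t-\sin t)t^{-3}dt=\pi/4$ and $\int_0^\infty(\cos t-1+t^2/2)t^{-4}dt=\pi/12$ give
\[\E[z|z|]=-\frac4\pi\int_0^\infty\frac{\operatorname{Im}\Phi(t)}{t^3}\,dt,\qquad\E|z|^3-2\sqrt{\frac2\pi}=\frac{12}\pi\int_0^\infty\frac{\operatorname{Re}\Phi(t)-e^{-t^2/2}}{t^4}\,dt .\]
For small $S_4$, \eqref{E:fourier} gives $|\Phi(t)|\le Ct^{-8}$. So the range $t>S_4^{-1/8}$ contributes $o(S_4)$ to both integrals. On the remaining range, $t\max_ju_j$, $at^3$ and $S_4t^4$ tend to $0$ uniformly, and
\[\log\Phi(t)=-\frac{t^2}2-\frac{\mathrm i\,at^3}6+\frac{\mu_4-3}{24}S_4t^4+o(S_4t^4).\]
The kurtosis term is real. Hence
\[e^{t^2/2}\operatorname{Im}\Phi=-\frac{at^3}6+o(S_4t^4)+O(S_3^3t^9),\qquad e^{t^2/2}\operatorname{Re}\Phi=1+O(S_4t^4+S_3^2t^6).\]
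Integrating proves \eqref{E:edge}. Both error terms there are $O(S_4)$ for all $u$.

Next we compute the mean of $S_3$ after a step. The variables $z^4$ are uniformly integrable over unit vectors $u$. To see this, split $W_j$ into a bounded centered part and a part that is small in $L^4$, and apply the Marcinkiewicz--Zygmund inequality to each. Outside the event $B_1$,
\[(u_1')^3=n^{-3/2}\xi_1^3M^{-3/2},\qquad|M^{-3/2}-M_{(1)}^{-3/2}|\le C(s_1^2\wedge1).\]
Uniform integrability gives $\E[\xi_1^3(s_1^2\wedge1)]=o(n^{-1/2})$. The variable $M_{(1)}$ is independent of $\xi_1$ and has variance $O(1/n)$. So Taylor's theorem gives $\E[M_{(1)}^{-3/2};B_1^c]=(\E\xi^2)^{-3/2}+O(1/n)$. Therefore
\[\sqrt n\,\E_u[S_3(u')]=\frac{\E[\xi^3]}{(\E[\xi^2])^{3/2}}+o(n^{-1/2}).\]
We have $\E[\xi^3]=\sqrt2(\E|z|^3+a)$ and $\E[\xi^2]=1+\Psi(u)\ge c$. So \eqref{E:edge} yields
\begin{equation}\label{E:S3}
\sqrt n\,\E_u[S_3(u')]=\frac4{\sqrt\pi}+\sqrt2\Big(1-\frac2\pi\Big)\mu_3S_3(u)+O(S_4(u))+o(n^{-1/2}).
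\end{equation}

Since $\mu_4<\infty$, the bound $|u_j'|\le Cs_j$ gives $\E[S_4(U_\ell)]\le C/n$ for $\ell\ge1$. Applying \eqref{E:S3} twice,
\[\E[S_3(U_k)]=\frac4{\sqrt{\pi n}}\left(1+\sqrt2\Big(1-\frac2\pi\Big)\frac{\mu_3}{\sqrt n}\right)+o(1/n).\]
By Proposition \ref{P:one}(a), $\P(S_4(U_k)>\delta)=o(1/n)$ for each $\delta>0$. So the term $o(S_4)$ in \eqref{E:edge} has mean $o(1/n)$ at $u=U_k$. Proposition \ref{P:drift}(a) now gives
\[\lambda=\frac{\mu_3}3\sqrt{\frac2\pi}\,\E[S_3(U_k)]+o(1/n)=\frac{4\sqrt2}{3\pi}\frac{\mu_3}{\sqrt n}+\frac{8(\pi-2)}{3\pi^2}\frac{\mu_3^2}n+o(1/n).\]
Finally, $\log\rho=\lambda-\lambda^2/2+o(1/n)$, which is \eqref{E:rho}. \hfill$\square$

\section{Proof of Theorem \ref{T:sharp}}\label{S:sharp}
We use two facts. A nonnegative variable $M$ with mean $1$ satisfies
\begin{equation}\label{E:sqrt}
\E\sqrt M=1-\tfrac12\E(\sqrt M-1)^2\le1-\tfrac12\P(M\ge4).
\end{equation}
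Independent symmetric variables $X_j$ satisfy L\'evy's inequality
\begin{equation}\label{E:levy}
\P\Big(\Big|\sum_jX_j\Big|>t\Big)\ge\tfrac12\,\P\big(\max_j|X_j|>t\big).
\end{equation}

\emph{Part (1).} Suppose that $t_i^3\bar\mu(t_i)\ge c$ for some $t_i\to\infty$, and work along $n=\lfloor t_i/2\rfloor$. Take $q=1$, so that $|x^{(d-1)}|^2/n=\sigma^2\prod_{\ell<d}M_\ell$. By symmetry, each factor has conditional mean $1$.

The finite variance alone makes the variables $(\sum_jW_ju_j)^2$ uniformly integrable over unit vectors $u$, by the splitting argument of \S\ref{S:rho}. So in one step from any $u$, we have $M\to1$ and $\max_j|u_j'|\to0$ in probability. In the following step the rows are asymptotically Gaussian. Call $u$ \emph{flat} if $\max_j|u_j|\le\eta_n$ and at least $n/5$ of its entries exceed $n^{-1/2}$. A standard Gaussian $g$ has $\P(\sqrt2g>1)>1/5$. So if $\eta_n\to0$ slowly enough, each $U_\ell$ with $\ell\ge2$ is flat with probability $1-o(1)$, uniformly in $\ell$.

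Let $u$ be flat. We have $\bar\mu(2n)\ge cn^{-3}$, so \eqref{E:levy} gives $\P(\zeta>\sqrt{2n})\ge cn^{-2}$. Hence $\P_u(M\ge4)\ge c_1/n$ for some $c_1>0$. The ordinary fluctuations of $M$ add to this. Indeed, $\xi^2$ tends in distribution to $2\Relu(g)^2$, which has variance $5$. For fixed $s>0$, Fatou's lemma gives
\[\liminf n\,\E\big[1-\cos\big(s(\xi_1^2-\xi_2^2)/\sqrt n\big)\big]\ge5s^2,\qquad\text{so}\qquad\limsup|\E e^{\mathrm is\sqrt n(M-1)}|\le e^{-5s^2/2}.\]
Put $Z=n(M-1)^2\wedge4s^{-2}$. Since $1-\cos y\le\frac12(y^2\wedge4)$, we get $\liminf\E[Z]\ge2s^{-2}(1-e^{-5s^2/2})$. Moreover,
\[n(\sqrt M-1)^2\ge(\tfrac14-o(1))Z+(n-s^{-2})\one\{M\ge4\}.\]
Let $n\to\infty$ and then $s\to0$. By \eqref{E:sqrt}, there is $\gamma>5/8$ such that $\E_u\sqrt M\le e^{-\gamma/n}$ for all flat $u$ and large $n$.

For every $u$ we have $\E_u\sqrt M\le1$. So if $F$ counts the steps taken from flat vectors, then $e^{\gamma F/n}\prod_\ell\sqrt{M_\ell}$ has mean at most $1$. Also $F/n\to\beta$ in probability, and $\prod_\ell\sqrt{M_\ell}$ has second moment $1$. By Cauchy--Schwarz, $\limsup\E\prod_\ell\sqrt{M_\ell}\le e^{-\gamma\beta}$. The central limit theorem in the output layer then gives
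\[\limsup\E|\mN/\sigma|\le\sqrt{2/\pi}\,e^{-\gamma\beta}<\sqrt{2/\pi}\,e^{-5\beta/8}=\E|\mN_\beta| .\]
The last equality holds because $\mN_\beta$ is $\mT_\beta$ times an independent standard Gaussian. As $\mN/\sigma$ is bounded in $L^2$, it cannot converge in distribution to $\mN_\beta$.

\emph{Part (2).} We now differentiate in all layers at once. Let $X_\ell=x^{(\ell)}/\sqrt{n_\ell}$, let $G_\ell$ be independent standard Gaussian matrices, and set $Y_0=0$ and
\[Y_\ell=\sqrt{2/n}\,D_\ell\big(W^{(\ell)}Y_{\ell-1}+d^{-1/2}G_\ell X_{\ell-1}\big),\qquad Z_\ell=|Y_\ell|^2+(2-\ell/d)|X_\ell|^2 .\]
Given the network, $W^{(d)}Y_{d-1}+d^{-1/2}G_dX_{d-1}$ is a centered Gaussian with variance $\Kw/d$. Given the first $d-1$ layers of $W$ and $G$ instead, its second moment is $|Y_{d-1}|^2+|X_{d-1}|^2/d\le Z_{d-1}$. So $\E\sqrt{\Kw/d}\le C\,\E\sqrt{Z_{d-1}}$.

Condition on the layers before $\ell$ and suppose $X_{\ell-1}\ne0$; otherwise $Z_{\ell-1}=Z_\ell=0$. Flipping the sign of a row in both $W^{(\ell)}$ and $G_\ell$ shows that its gate is a fair coin, independent of the squares of the entries it multiplies. So $|X_\ell|^2$ and $|Y_\ell|^2$ have conditional means $|X_{\ell-1}|^2$ and $|Y_{\ell-1}|^2+|X_{\ell-1}|^2/d$. Thus $Z_\ell$ is a martingale, and $\E[\Kw]=d\sigma^2$.

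Choose $h_n\to\infty$ with $h_n\le n^{\alpha-2}$ and $\bar\mu(t)\ge h_nt^{-\alpha}$ for $t\ge\sqrt n$. Every unit vector $u\in\R^n$ has $S_\alpha(u)\ge n^{1-\alpha/2}$, and so
\[\sum_j\P\big(|W_ju_j|>\sqrt{6n}\big)\ge c\,h_nn^{-\alpha/2}S_\alpha(u)\ge c\,h_nn^{1-\alpha}.\]
Let $\ell\ge2$. One of $X_{\ell-1},Y_{\ell-1}$ has squared norm at least $Z_{\ell-1}/3$. By \eqref{E:levy}, applied to each of the $n$ rows, this squared norm grows by a factor of at least $12$ with probability at least $ch_nn^{2-\alpha}$. In that case $Z_\ell\ge4Z_{\ell-1}$. Now \eqref{E:sqrt} gives
\[\E\sqrt{\Kw/d}\le C\big(1-ch_nn^{2-\alpha}\big)^{d-2}\longrightarrow0,\]
which completes the proof. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{Cae} A.~Caesar. Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582, 2026.

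\bibitem{FFP} S.~Favaro, S.~Fortini and S.~Peluchetti. Stable behaviour of infinitely wide deep neural networks. arXiv:2003.00394, 2020.

\bibitem{FN} D.~Kh. Fuk and S.~V. Nagaev. Probability inequalities for sums of independent random variables. \emph{Theory Probab. Appl.}, 16:643--660, 1971.

\bibitem{GY} E.~Golikov and G.~Yang. Non-Gaussian tensor programs. \emph{NeurIPS}, 2022.

\bibitem{H18} B.~Hanin. Which neural net architectures give rise to exploding and vanishing gradients? \emph{NeurIPS}, 2018.

\bibitem{Hhier} B.~Hanin. Random fully connected neural networks as perturbatively solvable hierarchies. arXiv:2204.01058, 2022.

\bibitem{HGP} B.~Hanin. Random neural networks in the infinite width limit as Gaussian processes. \emph{Ann. Appl. Probab.}, 33, 2023.

\bibitem{HN} B.~Hanin and M.~Nica. Finite depth and width corrections to the neural tangent kernel. \emph{ICLR}, 2020. arXiv:1909.05989.

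\bibitem{HNprod} B.~Hanin and M.~Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Comm. Math. Phys.}, 376, 2020. arXiv:1812.05994.

\bibitem{HR} B.~Hanin and D.~Rolnick. How to start training: the effect of initialization and architecture. \emph{NeurIPS}, 2018.

\bibitem{He} K.~He, X.~Zhang, S.~Ren and J.~Sun. Delving deep into rectifiers: surpassing human-level performance on ImageNet classification. \emph{ICCV}, 2015.

\bibitem{Hut} M.~F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. \emph{Comm. Statist. Simulation Comput.}, 18, 1989.

\bibitem{JGH} A.~Jacot, F.~Gabriel and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.

\bibitem{LNP} M.~Ledoux, I.~Nourdin and G.~Peccati. Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.}, 25, 2015.

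\bibitem{LDNR} M.~Li, J.~de Dios Pont, M.~Nica and D.~M. Roy. Geometric Dyson Brownian motions and the free log-normal limit for a non-square Gaussian matrix product. arXiv:2606.30831, 2026.

\bibitem{LNR} M.~Li, M.~Nica and D.~M. Roy. The neural covariance SDE: shaped infinite depth-and-width networks at initialization. \emph{NeurIPS}, 2022.

\bibitem{NO} M.~Nica and J.~Ortmann. Para-Gaussian approximations of random deep neural networks. arXiv:2610.37388, 2026.

\bibitem{RYH} D.~A. Roberts, S.~Yaida and B.~Hanin. \emph{The Principles of Deep Learning Theory}. Cambridge University Press, 2022.

\bibitem{SK} M.~Seleznova and G.~Kutyniok. Neural tangent kernel beyond the infinite-width limit: effects of depth and initialization. \emph{ICML}, 2022. arXiv:2202.00553.

\end{thebibliography}
\end{document}
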